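# Purifying Differential Privacy at the Metric Entropy: Polynomial-Time Algorithms for Polytopes in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Wang, Ma and Wang turn an $(\varepsilon,\delta)$-differentially private (DP) mechanism with bounded outputs in $\mathbb R^d$ into a pure DP mechanism, provided $\log(1/\delta)\gtrsim d$. We replace $d$ by the metric entropy $H$ of the output set at the target accuracy. The output set may be any symmetric polytope with $N$ vertices and a linear optimization oracle, and error may be measured in any norm given by an oracle. Let $J$ be the logarithm of the ratio of radius to accuracy, let $\tilde O$ hide powers of $J$ and $\log N$, and take $\varepsilon\le1$ and $\delta\le\varepsilon^2$. We give three polynomial-time reductions to pure DP.

1. Post-processing suffices once $\log(1/\delta)$ exceeds $\tilde O(H)$.
2. If $\delta$ is only polynomially small in $N$ and $2^J$, a private estimator is purified with $\tilde O(1+H/\log(1/\delta))$ times as many samples.
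3. If the vertices are listed explicitly, even a non-private estimator is purified with $\tilde O(H/\varepsilon)$ times as many samples.

The last two use i.i.d. data and multiply the estimator's own error by $O(J)$. For every polytope and norm, all three costs are optimal among general reductions, up to the hidden factors and a constant change in accuracy. As an application, a non-private optimization oracle for a query class yields pure DP synthetic data, with time polynomial in the universe size and sample size polynomial in its logarithm and in the VC dimension.

## 1 Introduction

Differential privacy comes in a pure form [DMNS06] and an approximate form [DKM+06].

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$$
for all events $S$ and all datasets $D,D'$ that differ in one entry. When $\delta=0$ we call it $\varepsilon$-DP, or pure.

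Lin, Wang, Ma and Wang [LWMW25] design pure mechanisms by *purifying* approximate ones. Their general method needs $\delta$ to be exponentially small in the output dimension. They avoid this cost for Frank–Wolfe iterates by compressed sensing, and for synthetic data by subsampling. They leave other high-dimensional problems to future work.

If running time is ignored, the right measure of size is easy to find. Round the output to an optimal $\alpha$-net and mix in a uniform point of the net. This gives pure DP once $\log(1/\delta)$ exceeds the log-size of the net, which is the *metric entropy*. But the net can be exponentially large, and we may know no description of it. We ask whether a polynomial-time algorithm can match it, and what can be done when $\delta$ is too large even for this method.

### 1.1 Summary of the Results

We answer both questions for polytopes, with no smoothness or type assumption on the norm.

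1. One post-processing algorithm purifies at the metric entropy, up to logarithmic factors (Theorem 1).
2. Additional samples can replace an exponentially small $\delta$ (Theorem 2). For explicit polytopes they can replace the privacy of the original estimator altogether (Theorem 3).
3. The costs are nearly optimal for each polytope and norm (Theorem 4). The factor $\log N$ in Theorem 1 is necessary in the oracle model, so that theorem does not extend to all convex bodies (Theorem 5).
4. Over an explicit finite universe, pure DP query release and agnostic learning reduce to non-private optimization, even for exponentially many queries (Corollary 3).

| Starting point | Cost | Polynomial time | Needed with unlimited time |
|---|---|---|---|
| One $(\varepsilon,\delta)$-DP output | $\log(1/\delta)$ | $\tilde O(H)$ | $\Omega(H)$ |
| An $(\varepsilon,\delta)$-DP estimator, $\delta\le (Ne^J)^{-4}$ | sample factor | $\tilde O\big(1+\frac{H}{\log(1/\delta)}\big)$ | $\Omega\big(\frac{H}{\log(1/\delta)}\big)$ |
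| Any estimator, explicit vertices | sample factor | $\tilde O(H/\varepsilon)$ | $\Omega(H/\varepsilon)$ |

*Table 1: The cost of reaching $2\varepsilon$-DP, for $\varepsilon\le1$ and $\delta\le\varepsilon^2$. The lower bounds evaluate $H$ at a constant multiple of the accuracy and omit additive constants. The last two rows multiply the estimator's error by $2J$.*

**Technical summary.** A point of a polytope $K$ can be approximated by an average of randomly sampled vertices. This average can be far less accurate than a net of comparable size. We show, however, that the error of $O(H)$ samples splits into a part of norm at most $2\alpha$ and a part lying in $K/4$. The second part is a smaller copy of the original problem, so we recurse. The output is then described by a short list of vertex indices, which uniform mixing purifies.

The samples need only be independent. Different runs of the mechanism can therefore supply different indices, and each run needs $\delta$ to be small only relative to its own share. When the runs are not private, we draw the vertices from a multiplicative weights distribution on which each run has little influence.

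### 1.2 Related Work

Purification of a finite output by uniform mixing is folklore [LWMW25, Appendix C]. Bun et al. [BGH+23] reduce $\delta$ for general statistical tasks, using quadratically more samples and a step that is inefficient in general. Blanc, Pires and Pitassi [BPP25] ask for an efficient version. Our reductions concern the narrower class of estimation tasks over polytopes.

Theorem 3 is an aggregator for subsample-and-aggregate [NRS07]. The general aggregators of [AL22, TCK+22] give approximate DP. The efficient pure DP reduction of [HKMN23] pays a volume ratio in the ambient space. The recent paper [PPS26] studies lowering the $\varepsilon$ of a mechanism that is already pure. For Euclidean error in linear query release, [NTZ13, Nik23] give efficient mechanisms that adapt to the geometry.

Sampling vertices is Maurey's method [Pis81]. Sparse approximation error has been bounded by vector balancing constants [RR22], and by metric entropy in Hilbert spaces [LS24]. For the maximum norm, short descriptions also follow from sample compression [HKS19]. We do not know an earlier statement of Lemma 1 for arbitrary norms. Its proof is the blowing-up argument of information theory [Mar86], and repeated correction of a shrinking residual is a standard device (see [LV10]). Releasing samples from a multiplicative weights distribution comes from DualQuery [GGH+14] and from [GGP24].

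## 2 Algorithm: Purifying at the Metric Entropy

**Notations.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$, dual norm $\|\cdot\|_*$ and distance function $\operatorname{dist}$. Logarithms are natural unless marked.

**Assumption 1.** The set $K=-K$ is the convex hull of rational points $v_1,\dots,v_N$ that span $\mathbb R^d$. We call these points vertices, although redundant points are allowed. Oracles let us

- compute $v_a$ from its index $a$,
- find an index maximizing $\langle\xi,v_a\rangle$ for a given $\xi$, and
- evaluate the norm and a subgradient of it.

Let $R=\max_a\|v_a\|$. Let $H(\alpha)$ be the logarithm of the least number of translates of $\alpha B$ that cover $K$. Fix $0<\alpha\le R/2$ and put
$$H=H(\alpha),\qquad J=\lceil\log_2(R/\alpha)\rceil .$$
Any upper bound on $H(\alpha)$ can serve as $H$ in the algorithms. Since $K$ contains a segment of length $2R$ and lies in $RB$,
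$$\log(R/\alpha)\le H(\alpha)\le d\log(3R/\alpha).\tag{1}$$

*Polynomial time* means polynomial in $d$, $\log N$, $J$, the number of draws and runs, the input bit lengths, and the logarithm of the distortion between $\|\cdot\|$ and the Euclidean norm. An oracle call is one step, and random draws are exact.

The first two algorithms use the following subroutine. The ellipsoid method performs its first two steps in polynomial time [GLS88, Chapters 4 and 6].

> **$\mathsf{Draw}(x,c,\rho,\ell)$.**
> 1. Find $u\in K$ with $\|x-c-\rho u\|\le\operatorname{dist}(x,c+\rho K)+\alpha/J$.
> 2. Write $u$ as a convex combination of at most $d+1$ vertices.
> 3. Return $\ell$ independent indices drawn according to its coefficients.

> **Algorithm 1: Purification by residual sampling.** Input: $x\in K$ and an integer $s$.
> 1. Set $c_0=0$.
> 2. For $j=0,\dots,J-1$, call $\mathsf{Draw}(x,c_j,2^{-j},s)$. Let $y_j$ be the average of the vertices drawn, and set $c_{j+1}=c_j+2^{-j}y_j$.
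> 3. With probability $2^{-J}$, replace all $sJ$ indices by independent uniform indices and recompute the $y_j$.
> 4. Output $\mathcal A(x)=\sum_{j<J}2^{-j}y_j$.

**Theorem 1.** Under Assumption 1, let $s=\lceil512H\rceil$. Algorithm 1 runs in polynomial time, and
$$\mathbb E\|\mathcal A(x)-x\|\le13\alpha\qquad\text{for every }x\in K.$$
If $\mathcal M$ is $(\varepsilon,\delta)$-DP with outputs in $K$ and
$$\log(\varepsilon'/\delta)\ge J(s\log N+1),$$
then $\mathcal A\circ\mathcal M$ is $(\varepsilon+\varepsilon')$-DP.

The proof is in Appendix A.

**Remark.** The proof works for every $s\ge512H$. One can therefore take the largest $s$ that $\delta$ allows, without knowing the entropy.

**Remark.** Suppose an $(\varepsilon,\delta)$-DP algorithm minimizes an $L$-Lipschitz risk over $K$, with excess risk $A\sqrt{\log(1/\delta)}/(n\varepsilon)$ for every $\delta$. Apply Algorithm 1 with $\varepsilon'=\varepsilon\le 1$ and project onto $K$. The result is $2\varepsilon$-DP with excess risk
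$$O\Big(L\alpha+\frac{A\sqrt{JH\log N+\log(1/\varepsilon)}}{n\varepsilon}\Big).$$
The original output need not be sparse.

## 3 Technical Lemma: from Covering Numbers to Sampling Error

All three reductions rest on the following lemma.

**Lemma 1.** Let $s\ge512H$. Let $w_1,\dots,w_s$ be independent random vertices, not necessarily identically distributed. Put $y=\frac1s\sum_i w_i$ and $u=\mathbb Ey$. Then
$$\mathbb P\big[y-u\notin\tfrac14K+2\alpha B\big]\le e^{-s/128},\qquad \mathbb E\operatorname{dist}\big(y-u,\tfrac14K\big)\le4\alpha.$$

**Proof.** Since $y\in K$, some ball $z+\alpha B$ of an optimal cover contains $y$ with probability at least $e^{-H}$. Let $F$ be the set of $s$-tuples of vertices whose average lies in this ball. Let $G$ be the Hamming distance from $(w_1,\dots,w_s)$ to $F$.

Changing one $w_i$ changes $G$ by at most one. McDiarmid's inequality [McD89] thus bounds each of $\mathbb P[G\ge\mathbb EG+t]$ and $\mathbb P[G\le\mathbb EG-t]$ by $e^{-2t^2/s}$. Taking $t=\mathbb EG$ gives
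$$e^{-H}\le\mathbb P[G=0]\le e^{-2(\mathbb EG)^2/s},$$
so $\mathbb EG\le\sqrt{sH/2}\le s/32$. Taking $t=s/16$ shows that $G\le3s/32$ except with probability $e^{-s/128}$.

Replacing one vertex moves the average by an element of $\frac2sK$. Hence
$$y\in z+\alpha B+\tfrac{2G}{s}K.$$
Taking expectations and using convexity gives $u\in z+\alpha B+\frac{2\mathbb EG}{s}K$. By symmetry of $B$ and $K$,
$$y-u\in2\alpha B+\tfrac{2(G+\mathbb EG)}{s}K.$$
The last coefficient is at most $1/4$ when $G\le3s/32$, which proves the first claim.

Since $\|y-u\|\le2R$ always, the expected distance is at most $2\alpha+2Re^{-4H}$. By (1), this is at most $4\alpha$. ∎

The ball $z+\alpha B$ appears only in the analysis, so no algorithm has to find the cover.

**Example (The recursion is needed).** For $K=[-1,1]$, the entropy is about $\log(1/\alpha)$. A single average of random signs needs order $\alpha^{-2}$ samples to approximate $0$ within $\alpha$.

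**Example (Linear sketches do not suffice).** Let $A$ be a $d\times d$ Hadamard matrix. Let $K$ be the convex hull of its signed columns, and use the maximum norm. Hoeffding's inequality and a union bound show that averages of $O(\alpha^{-2}\log d)$ vertices form an $\alpha$-net. Hence $H(\alpha)=O(\alpha^{-2}\log^2d)$.

Suppose that every $x\in K$ can be recovered within $1/2$ from $\Phi x$, where $\Phi$ is linear of rank $r$. Comparing $x$ with $-x$ gives $\|x\|_\infty\le1/2$ on $K\cap\ker\Phi$. By Hahn–Banach, each row of $A$ is within $1/2$, entrywise, of the row space of $\Phi A$. All singular values of $A$ equal $\sqrt d$, so $(d-r)d\le d^2/4$. Thus $r\ge3d/4$.

## 4 Purification with Polynomially Small δ

Consider an estimation task in which each distribution $P$ in some class has a target $\theta(P)\in K$. Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP estimator on $n$ records. Put
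$$k=\log(\varepsilon'/\delta),\quad s=\lceil512H\rceil,\quad \ell=\min\Big\{s,\Big\lfloor\frac{k-J}{\log N}\Big\rfloor\Big\},\quad g=\lceil s/\ell\rceil.$$

> **Algorithm 2: Purification across runs.** Set $c_0=0$. For $j=0,\dots,J-1$:
> 1. Run $\mathcal M$ on $g$ unused blocks of $n$ records, obtaining $x_1,\dots,x_g$.
> 2. For each $i$, call $\mathsf{Draw}(x_i,c_j,2^{-j},\ell)$. With probability $2^{-J}$, independently for each $i$, replace these indices by independent uniform ones.
> 3. Let $y_j$ be the average of all $g\ell$ vertices, and set $c_{j+1}=c_j+2^{-j}y_j$.
>
> Output $c_J$.

**Theorem 2.** Under Assumption 1, suppose $k\ge2(\log N+J)$. Algorithm 2 is $(\varepsilon+\varepsilon')$-DP on all datasets. It runs $\mathcal M$ on
$$Jg=O\Big(J+\frac{JH\log N}{\log(\varepsilon'/\delta)}\Big)$$
disjoint blocks and otherwise takes polynomial time. If $\mathbb E\|\mathcal M(D)-\theta(P)\|\le\alpha_0$ for $D\sim P^n$, then on i.i.d. data from $P$,
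$$\mathbb E\|c_J-\theta(P)\|\le2J\alpha_0+14\alpha.$$

The proof is in Appendix A. For a polytope with polynomially many vertices and inverse polynomial relative accuracy, an inverse polynomial $\delta/\varepsilon'$ suffices.

Theorem 2 also helps when $\delta$ is adjustable. If the sample size of $\mathcal M$ grows as $\log^2(1/\delta)$, then post-processing alone costs a factor of order $H^2$ or more. Theorem 2 costs $\tilde O(H)$.

## 5 Pure DP Aggregation in Any Norm

We now assume nothing about the privacy of the runs. The input is a list $x_1,\dots,x_m\in\mathbb R^d$, and neighboring inputs differ in one point. Most of the points are expected to lie within a known distance $\alpha_0$ of some $\theta\in K$.

Let $K^\circ=\{\xi:|\langle\xi,v_a\rangle|\le1\text{ for all }a\}$. For a failure probability $\beta\in(0,1)$, put
$$T=\lceil128\log N\rceil,\qquad s=\lceil512H+128\log(JT/\beta)\rceil.$$

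> **Algorithm 3: Private aggregation.** Set $c_0=0$ and $a_0=0$. For $j=0,\dots,J-1$:
> 1. Set $\rho=2^{-j}$, $r=(a_j+\alpha_0)/\rho+2\alpha$, and $z_i=(x_i-c_j)/\rho$. Define
> $$f_i(y)=\max_{\xi\in K^\circ}\big\{\langle\xi,y-z_i\rangle-r\|\xi\|_*\big\}.$$
> 2. For $t=1,\dots,T$:
>    - Draw $s$ independent indices from $p_t(a)\propto\exp\big(-\frac18\sum_{l<t}\langle\bar\xi_l,v_a\rangle\big)$. Let $y_t$ be the average of these vertices.
>    - For each $i$, use a fixed deterministic rule, applied to $y_t$, $z_i$ and $r$, to find $\xi_{i,t}\in K^\circ$ attaining $f_i(y_t)$ within $1/100$. Set $\bar\xi_t=\frac1m\sum_i\xi_{i,t}$.
> 3. Set $c_{j+1}=c_j+\frac\rho T\sum_ty_t$ and $a_{j+1}=a_j+2\alpha_0+2\alpha\rho$.
>
> Output $c_J$.

The value $f_i(y)$ is the multiple of $K$ needed to reach the ball $z_i+rB$ from $y$. The term $2\alpha$ in the radius $r$ absorbs the part of the sampling error that lies in $2\alpha B$.

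**Theorem 3.** Under Assumption 1, Algorithm 3 runs in polynomial time when $N$ is counted in the input size. It is $\varepsilon$-DP whenever
$$m\ge\frac{sJT^2}{2\varepsilon}=O\Big(\frac{J\log^2N}{\varepsilon}\Big(H+\log\frac{JT}{\beta}\Big)\Big).$$
If at least $0.95m$ inputs lie within $\alpha_0$ of some $\theta\in K$, then with probability at least $1-\beta$,
$$\|c_J-\theta\|\le2J\alpha_0+5\alpha.$$

**Corollary 2.** Let $\varepsilon\le1$, and take $m$ as in Theorem 3. Suppose an estimator, private or not, is within $\alpha_0$ of $\theta(P)\in K$ with probability $0.99$ on $n$ i.i.d. samples. Run it on $m$ disjoint blocks and apply Algorithm 3. The result is $\varepsilon$-DP, even against the replacement of a whole block. Its error is at most $2J\alpha_0+5\alpha$ with probability at least $1-2\beta$.

Both proofs are in Appendix B.

## 6 Pure DP Query Release from a Non-private Oracle

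Let $\mathcal Q$ be a class of $\{0,1\}$-valued queries on a finite universe $\mathcal X$ with $|\mathcal X|\ge 2$. An *optimization oracle* takes weights $w\in\mathbb R^{\mathcal X}$ and returns a query maximizing $\langle q,w\rangle$.

Multiplicative weights release [HLM12], which [LWMW25] purifies, scans the query list. The improved pure DP rates of [Fit26, Zou26] also concern a given list. The oracle in [GHRU11] must itself be private or use statistical queries. The sample bounds of [NRW19] grow polynomially with the size of a separator set, which can be as large as the universe. A non-private oracle is enough for us.

**Corollary 3.** Let $\mathcal Q$ have VC dimension $\nu\ge1$, and let $\varepsilon\le1$ and $\gamma\le1/2$. There is an $\varepsilon$-DP algorithm that takes
$$n=O\Big(\frac{\nu^2\log^3|\mathcal X|\,\log^3(1/\gamma)}{\varepsilon\gamma^4}\Big)$$
i.i.d. samples from any $P$ and outputs a distribution $\hat P$ on $\mathcal X$. With probability at least $0.9$, it satisfies $|q(\hat P)-q(P)|\le\gamma$ for all $q\in\mathcal Q$. The algorithm uses $\operatorname{poly}(n,|\mathcal X|)$ time and calls to an optimization oracle.

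The proof is in Appendix B.

For a binary hypothesis class, apply the corollary to its error sets on $\mathcal X\times\{0,1\}$ and then minimize the error under $\hat P$. This turns a weighted empirical risk minimization oracle into a pure DP proper agnostic learner with excess error $2\gamma$. The sample bound is quadratic in $\nu$, whereas the exponential-time method of [BLR13] is linear in $\nu$.

## 7 Lower Bounds for Purification

Call a randomized map $\mathcal A$ on $K$ a *$(\delta,\varepsilon_1)$-purifier* if $\mathcal A\circ\mathcal M$ is $\varepsilon_1$-DP for every $(0,\delta)$-DP mechanism $\mathcal M$ with outputs in $K$. A map that purifies all $(\varepsilon,\delta)$-DP mechanisms meets this condition. Call a procedure *$\alpha$-accurate* if its error is at most $\alpha$ with probability at least $1/2$ on every admissible input.

The first theorem is a packing argument in the style of [HT10].

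**Theorem 4.** The following hold for every $K$, every norm and every $\delta\in(0,1)$, with no limit on running time.

1. An $\alpha$-accurate $(\delta,\varepsilon_1)$-purifier needs $\log(1/\delta)\ge H(2\alpha)-\varepsilon_1-\log2$.
2. An $\varepsilon$-DP aggregator that is $\alpha$-accurate whenever all inputs equal one point of $K$ needs $m\ge(H(2\alpha)-\log2)/\varepsilon$.
3. Some estimation task with targets in $K$ has an errorless $(\varepsilon,\delta)$-DP estimator on $4\lceil\log(1/\delta)/\varepsilon\rceil+4$ samples, while every $\alpha$-accurate $2\varepsilon$-DP estimator needs $(H(2\alpha)-\log2)/(2\varepsilon)$ samples.

The next theorem shows that the factor $\log N$ in Theorem 1 is a necessary cost of efficiency.

**Theorem 5.** Let $0<\gamma\le1/2$, and let $h,b\ge1$ be integers with $b$ a square. There are a norm and a family of polytopes satisfying Assumption 1, each with
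$$R=1,\qquad N\le4h\,5^b,\qquad H(2\gamma)\le h\log(3/\gamma),$$
for which the following holds. Suppose an algorithm is a $\frac14$-accurate $(\delta,\varepsilon_1)$-purifier for every member, and makes at most $q$ oracle calls, where $16(q+1)\le e^{\gamma^2b/16}$. Then
$$\log(1/\delta)\ge\gamma^2hb/32-\varepsilon_1-\log2.$$

Fix a small $\gamma$ and a constant $\varepsilon_1$, and take $h\le2^b$. Theorem 1 purifies this family with $\log(1/\delta)=O(hb)$, which matches Theorem 5. With unlimited time, $O(h)$ suffices.

For $h=1$ the entropy is constant, yet an efficient oracle algorithm needs $\delta=e^{-\Omega(d)}$. The dependence on dimension in [LWMW25] is therefore unavoidable for general convex bodies given by oracles. Both proofs are in Appendix C.

## 8 Conclusion and Limitation

For polytopes in any norm, metric entropy determines the cost of purification up to logarithmic factors, and polynomial-time algorithms attain that cost. It can be paid with a small $\delta$, with more samples, or with a mixture of the two.

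The bounds are most useful when $\log N$ is much smaller than $d$. Theorems 2 and 3 multiply the original error by $2J$, and we do not know whether this is necessary. Theorem 3 enumerates the vertices. Our optimality statements concern reductions that work for every task, so a particular task may admit a better pure mechanism. In particular, we leave open whether Corollary 3 holds with linear dependence on the VC dimension.

## References

- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
- [BPP25] G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876.
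- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- [DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [GGH+14] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual query. ICML 2014.
- [GGP24] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. COLT 2024.
- [GHRU11] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
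- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [HKS19] S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. ALT 2019.
- [HLM12] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [LS24] Y. Li, J. Siegel. Entropy-based convergence rates of greedy algorithms. Math. Models Methods Appl. Sci., 2024.
- [LV10] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. NeurIPS 2025. arXiv:2503.21071.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
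- [McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- [Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA 2023.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [NRW19] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS 2019.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
- [PPS26] Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [RR22] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore. ICML 2022.
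- [TS13] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Deferred Proofs for Purification

### A.1 Uniform Mixing

**Lemma 4 (Folklore).** Let an $(\varepsilon,\delta)$-DP mechanism have a finite range $\mathcal Y$. With probability $\omega$, replace its output by a uniform element of $\mathcal Y$. If $\delta|\mathcal Y|\le\omega\varepsilon'$, the result is $(\varepsilon+\varepsilon')$-DP.

**Proof.** Let $p,p'$ be the probabilities of one output on neighboring datasets, after mixing. Then $p\le e^\varepsilon p'+\delta$ and $p'\ge\omega/|\mathcal Y|$. Hence $p\le(e^\varepsilon+\varepsilon')p'\le e^{\varepsilon+\varepsilon'}p'$. ∎

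### A.2 Proof of Theorem 1

*Privacy.* The index list produced by Step 2 is a post-processing of $\mathcal M$ with range $[N]^{sJ}$. The hypothesis gives $\delta N^{sJ}\le2^{-J}\varepsilon'$, so Lemma 4 applies to Step 3. The output is a function of the resulting list.

*Utility.* Put $\Delta_j=\operatorname{dist}(x,c_j+2^{-j}K)$, so that $\Delta_0=0$. Let $u_j$ be the point found by $\mathsf{Draw}$ at stage $j$. We have
$$x-c_{j+1}=(x-c_j-2^{-j}u_j)+2^{-j}(u_j-y_j).$$
The first term has norm at most $\Delta_j+\alpha/J$. Since $\frac14K\subseteq\frac12K$,
$$\Delta_{j+1}\le\Delta_j+\alpha/J+2^{-j}\operatorname{dist}\big(y_j-u_j,\tfrac14K\big).$$
Given the past, $y_j$ is an average of $s$ independent vertices and has mean $u_j$. Lemma 1 gives
$$\mathbb E\Delta_J\le\alpha+4\alpha\sum_j2^{-j}\le9\alpha.$$
Therefore $\mathbb E\|x-c_J\|\le9\alpha+2^{-J}R\le10\alpha$.

Every possible output lies in $2K$. The replacement in Step 3 thus adds at most $3R\,2^{-J}\le3\alpha$ to the expected error.

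*Time.* There are $J$ calls to $\mathsf{Draw}$, and $s=O(dJ)$ by (1). ∎

### A.3 Proof of Theorem 2

*Number of runs.* The hypothesis gives
$$\Big\lfloor\frac{k-J}{\log N}\Big\rfloor\ge\frac{k-J-\log N}{\log N}\ge\frac{k}{2\log N}\ge1.$$
Hence $\ell\ge1$ and $g\le1+2s\log N/k$.

*Privacy.* Regard the $\ell$ indices of a block, after mixing, as its message. Fix all earlier messages, which determine $c_j$. Before mixing, the block's indices are a post-processing of one run of $\mathcal M$. Since $\delta N^\ell\le e^{-J}\varepsilon'\le 2^{-J}\varepsilon'$, Lemma 4 shows that its message is $(\varepsilon+\varepsilon')$-DP.

The probability of a transcript is the product of the conditional probabilities of its messages. Changing one record changes only one factor. The transcript, and hence $c_J$, is therefore $(\varepsilon+\varepsilon')$-DP.

*Utility.* Write $\theta=\theta(P)$ and $\Delta_j=\operatorname{dist}(\theta,c_j+2^{-j}K)$, so that $\Delta_0=0$. At stage $j$, let $u_i$ be the point that $\mathsf{Draw}$ finds for $x_i$. Two uses of the triangle inequality give
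$$\|\theta-c_j-2^{-j}u_i\|\le\Delta_j+2\|x_i-\theta\|+\alpha/J.\tag{2}$$

Condition on the past, on the $x_i$, and on which blocks are replaced. Let $\phi$ be the fraction of blocks replaced. The $g\ell\ge s$ vertices are now independent. The conditional mean $u$ of $y_j$ satisfies $\|u-\frac1g\sum_iu_i\|\le2R\phi$.

Average (2) over $i$ and argue as in Section A.2. This gives
$$\Delta_{j+1}\le\Delta_j+\frac2g\sum_i\|x_i-\theta\|+\frac\alpha J+2^{-j}\Big(2R\phi+\operatorname{dist}\big(y_j-u,\tfrac14K\big)\Big).$$
We have $\mathbb E\phi=2^{-J}\le\alpha/R$. By Lemma 1, the last parenthesis has expectation at most $6\alpha$. Summing over $j$ yields $\mathbb E\Delta_J\le2J\alpha_0+13\alpha$. Finally, $\|c_J-\theta\|\le\Delta_J+\alpha$. ∎

## B Deferred Proofs for Aggregation and Query Release

### B.1 Proof of Theorem 3

*Time.* The distributions $p_t$ are stored explicitly. Each $\xi_{i,t}$ approximately maximizes a concave function over the explicit polytope $K^\circ$. The ellipsoid method evaluates the dual norm and performs this maximization in polynomial time [GLS88].

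*Privacy.* Fix all indices drawn so far. They determine $c_j$ and the earlier points $y_l$. Each $\xi_{i,l}$ then depends on the data only through $x_i$.

Replacing one input changes each $\langle\bar\xi_l,v_a\rangle$ by at most $2/m$. It therefore changes each exponent in $p_t$ by at most $T/(4m)$. After normalization, $\log p_t(a)$ changes by at most $T/(2m)$. There are $sJT$ draws, so the log-probability of a transcript changes by at most $sJT^2/(2m)\le\varepsilon$.

*Utility.* Let $u_t=\sum_ap_t(a)v_a$. Apply Lemma 1 conditionally on the past and take a union bound. With probability at least $1-JTe^{-s/128}\ge1-\beta$, every round of every stage satisfies
$$y_t-u_t\in\tfrac14K+2\alpha B.\tag{3}$$
On this event we prove by induction that
$$\theta\in c_j+2^{-j}K+a_jB.\tag{4}$$
This holds for $j=0$ because $\theta\in K$.

Assume (4) at stage $j$, and choose $u^*\in K$ with $\|\theta-c_j-\rho u^*\|\le a_j$. Call $i$ *good* if $\|x_i-\theta\|\le\alpha_0$. A good $i$ has $\|z_i-u^*\|\le r-2\alpha$. For such an $i$, writing $\xi=\xi_{i,t}$ and using (3),
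$$\begin{aligned}
\langle\xi,u_t-u^*\rangle&=\langle\xi,y_t-z_i\rangle+\langle\xi,u_t-y_t\rangle+\langle\xi,z_i-u^*\rangle\\
&\ge\langle\xi,y_t-z_i\rangle-\tfrac14-r\|\xi\|_*\\
&\ge f_i(y_t)-0.26 .
\end{aligned}$$
For every other $i$ we have $\langle\xi_{i,t},u_t-u^*\rangle\ge-2$, because $\xi_{i,t}\in K^\circ$.

Exponential weights with step size $\eta$ has regret at most $\log N/\eta+\eta T/2$ on every sequence of losses in $[-1,1]^N$ [CL06, Theorem 2.2, rescaled]. Here $\eta=1/8$, and $u^*$ is a convex combination of vertices. Hence
$$\frac1T\sum_t\langle\bar\xi_t,u_t-u^*\rangle\le\frac18.$$
At least $95\%$ of the inputs are good. The average of $f_i(y_t)$ over all $t$ and all good $i$ is therefore at most
$$0.26+\frac{0.125+2(0.05)}{0.95}<\frac12.$$

Each $f_i$ is convex. So, with $\bar y=\frac1T\sum_ty_t$, some good $i$ has $f_i(\bar y)\le1/2$. By homogeneity, for every $\xi\in\mathbb R^d$,
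$$\langle\xi,\bar y-z_i\rangle\le\tfrac12\max_{v\in K}\langle\xi,v\rangle+r\|\xi\|_*.$$
The right side is the support function of $\frac12K+rB$, so $\bar y-z_i$ lies in this set. Multiplying by $\rho$ and using $\|x_i-\theta\|\le\alpha_0$ gives
$$\theta\in c_{j+1}+\tfrac\rho2K+(\rho r+\alpha_0)B.$$
Since $\rho r+\alpha_0=a_{j+1}$, this is (4) at stage $j+1$.

Finally, $a_J\le2J\alpha_0+4\alpha$ and $2^{-J}R\le\alpha$. ∎

### B.2 Proof of Corollary 2

Replacing a block changes one input of Algorithm 3, which proves privacy.

By Hoeffding's inequality, more than $5\%$ of the runs fail with probability at most $e^{-2(0.04)^2m}$. We have $T\ge89$ and $\varepsilon\le1$, so $m\ge3900s$. This probability is thus at most $e^{-s}\le\beta$. Now apply Theorem 3. ∎

### B.3 Proof of Corollary 3

Add all singletons to $\mathcal Q$. This raises the VC dimension by at most two, and the oracle is extended by scanning $\mathcal X$. Let $K$ be the $\ell_1$ ball of $\mathbb R^{\mathcal X}$, and define
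$$\|w\|=\max_{q\in\mathcal Q}|\langle q,w\rangle|.$$
Then $\|w\|_\infty\le\|w\|\le\|w\|_1$. Oracle calls at $w$ and $-w$ give the norm and a subgradient. Assumption 1 holds with $N=2|\mathcal X|$ and $R=1$.

Let $y$ be an average of $t$ i.i.d. vertices. Symmetrization and the VC bound on Rademacher averages [Ver18, Section 8.3] give
$$\mathbb E\|y-\mathbb Ey\|\le C\sqrt{\nu/t}\tag{5}$$
for a universal constant $C$. The signs of the vertices are absorbed by the Rademacher signs. Hence averages of $O(\nu/\alpha^2)$ vertices form an $\alpha$-net of $K$, and $H(\alpha)=O(\nu\alpha^{-2}\log N)$.

Take $\alpha=\gamma/15$, $\alpha_0=\alpha/J$ and $\beta=1/20$. By (5) and Markov's inequality, the empirical distribution of $O(\nu J^2/\alpha^2)$ samples is within $\alpha_0$ of $P$ with probability $0.99$. Corollary 2 uses
$$m=O\Big(\frac{\nu J\log^3N}{\varepsilon\alpha^2}\Big)$$
such blocks and returns a vector within $7\alpha$ of $P$ with probability $0.9$.

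Project this vector onto the probability simplex in the norm $\|\cdot\|$, to additive accuracy $\alpha$. The result is within $15\alpha=\gamma$ of $P$. Multiplying the block size by $m$ gives the stated sample size. ∎

## C Deferred Proofs for Lower Bounds

Let $\mathcal A$ be a $(\delta,\varepsilon_1)$-purifier and let $x\in K$. Consider a mechanism on a one-bit dataset. On bit $0$ it outputs $0$. On bit $1$ it outputs $x$ with probability $\delta$, and $0$ otherwise. This mechanism is $(0,\delta)$-DP. Hence, for every event $E$,
$$\delta\,\mathbb P[\mathcal A(x)\in E]\le e^{\varepsilon_1}\,\mathbb P[\mathcal A(0)\in E].\tag{6}$$

### C.1 Proof of Theorem 4

Let $S\subset K$ be a maximal set whose pairwise distances exceed $2\alpha$. It is a $2\alpha$-net, so $|S|\ge e^{H(2\alpha)}$. The balls $x+\alpha B$ for $x\in S$ are disjoint.

*Part 1.* Sum (6) over these balls. This gives $\delta|S|/2\le e^{\varepsilon_1}$.

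*Part 2.* By group privacy, on the all-zero input each ball has probability at least $e^{-\varepsilon m}/2$. Hence $|S|\le2e^{\varepsilon m}$.

*Part 3.* Let $P$ range over the point masses on $K$, and let $\theta(P)$ be the location of the mass. Part 2 gives the lower bound.

For the upper bound we use a stability test [TS13] with truncated noise. Put $t=\lceil\log(1/\delta)/\varepsilon\rceil$ and $n=4t+4$. Draw $Z\in\{-t,\dots,t\}$ with probabilities proportional to $e^{-\varepsilon|Z|}$. Each endpoint has probability at most $\delta$. Adding $Z$ to an integer of sensitivity one is therefore $(\varepsilon,\delta)$-DP.

Let $c$ be the largest multiplicity in the dataset. Output the most frequent point if $c+Z>n/2+t+1$, and output $0$ otherwise.

If two neighboring datasets both have $c\le n/2+1$, both outputs are $0$. Otherwise the datasets share a strict majority point, and both outputs are the same function of $c+Z$. This proves privacy. When all records are equal, $c+Z\ge n-t>n/2+t+1$, so the answer is always correct. ∎

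### C.2 Proof of Theorem 5

*Construction.* Write a point of $\mathbb R^{hb}$ as $h$ blocks of length $b$, and put $\|x\|=\sum_i\|x^{(i)}\|_2$. Let $W$ be a symmetric rational $\frac12$-net of the unit sphere in $\mathbb R^b$, with $|W|\le2\cdot5^b$. Then
$$\max_{w\in W}\langle\xi,w\rangle\ge\|\xi\|_2/2\qquad\text{for every }\xi.$$

Let $U=\{\pm b^{-1/2}\}^b$. A member of the family is specified by $u_1,\dots,u_h\in U$. Its vertices are supported on single blocks. Block $i$ has

- a vertex $\gamma w$ for each $w\in W$, and
- two indices for each $a\in U$, which decode to $\pm a$ if $a=u_i$ and to $0$ otherwise.

Thus $R=1$ and $N\le4h5^b$. The optimization oracle breaks ties by a fixed order of the indices.

Every point of $K$ is within $\gamma$ of the convex hull of the vertices $\pm u_i$. This hull is the unit ball of an $h$-dimensional subspace, so $H(2\gamma)\le h\log(3/\gamma)$.

*Simulating the oracles.* A *test* of block $i$ with a nonzero $\xi\in\mathbb R^b$ is a *hit* if $|\langle\xi,u_i\rangle|\ge\gamma\|\xi\|_2/2$. A hit reveals $u_i$.

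Each oracle call can be answered with at most one test per block. For optimization, a miss shows that some $\gamma w$ strictly beats $\pm u_i$ in that block. To decode an index $a\in U$, test with $\xi=a$; a miss shows that $a\ne u_i$. The norm does not depend on the $u_i$.

After the algorithm outputs $y$, also test each nonzero block $y^{(i)}$. Each block then receives at most $q+1$ tests.

*Accuracy requires many hits.* Let $x=\frac1h(u_1,\dots,u_h)\in K$, and suppose $\|y-x\|\le1/4$. At least $h/2$ blocks satisfy $\|y^{(i)}-u_i/h\|_2\le1/(2h)$. In such a block,
$$\langle y^{(i)},u_i\rangle\ge\frac1{2h}\ge\frac13\|y^{(i)}\|_2,$$
so the final test is a hit.

*Many hits are unlikely on input $0$.* Draw the $u_i$ independently and uniformly, and fix the algorithm's coins. By Hoeffding's inequality, a fixed test hits with probability at most $p=2e^{-\gamma^2b/8}$. The hypothesis on $q$ gives $8(q+1)p\le e^{-\gamma^2b/16}\le1$.

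Given the history, an unrevealed $u_i$ is uniform conditioned on missing its earlier tests. That condition has probability at least $1-(q+1)p\ge1/2$. The next test of this block therefore hits with conditional probability at most $2p$.

Take a union bound over the sets of $\lceil h/2\rceil$ blocks and, in each such block, over which test hits first. At least $h/2$ blocks are hit with probability at most
$$2^h\big(2(q+1)p\big)^{h/2}=\big(8(q+1)p\big)^{h/2}\le e^{-\gamma^2hb/32}.$$

Hence some member of the family has $\mathbb P[\|\mathcal A(0)-x\|\le1/4]\le e^{-\gamma^2hb/32}$. Apply (6) to this member with $E=x+\frac14B$. We obtain
$$\delta/2\le e^{\varepsilon_1}e^{-\gamma^2hb/32},$$
which is the claimed bound. ∎
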